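# Spherical Boltzmann machines: a rigorous solution for arbitrary data and every sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium of a trained spherical Boltzmann machine has been computed by non-rigorous methods when the data have finitely many significant directions. We solve the model for arbitrary data. The log-evidence equals an explicit function of the data spectrum, determined by two scalar equations, up to an explicit error. For $K$ samples in dimension $N$ and fixed hyperparameters, this error is $O(\sqrt{NK}+K\ln N)$, uniformly over all data sets. For bounded data spectra we also determine the posterior mean in operator norm, the spectrum and eigenvector overlaps of the trained weights, and the generative losses. These results prove the predicted phase diagram and extend it to all $K=o(N)$. For $K\propto N$ they show that condensation disappears and that the limiting evidence is analytic in the hyperparameters.

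## 1 Introduction

The posterior of an energy-based model contains a negative power of its partition function, and this term obstructs most exact calculations. Tulinski, Cocco, Monasson and Fernandez-de-Cossio-Diaz [1] showed that it can be handled for the spherical Boltzmann machine (SBM). Their central equilibrium result is a large-$N$ formula for the Bayesian evidence, with the resulting phase diagram. It rests on a heuristic saddle-point argument in which finitely many eigenvalues move against a fixed semicircular bulk. When the data covariance has extensive rank, the bulk itself moves and this description no longer applies.

**Contributions.** We remove the restriction on the data and give complete proofs.

- Theorem 1 gives the evidence and posterior mean for every $N\ge2$, every $K$, every data set and all hyperparameters, with non-asymptotic errors.
- Theorem 2 describes the trained weights and generated samples, uniformly from $K=1$ to $K\propto N$.
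- Theorem 3 proves the phase diagram of [1] for all $K=o(N)$. Theorem 4 shows that its transitions are absent from the leading order when $K\propto N$.
- Corollary 5 gives teacher–student losses, including for teachers of full rank.

**Related works.** The closest works are [1] and the replica calculation [2]. Both reach large $K$ for nearly finite-dimensional data, and neither is rigorous. The maximum-a-posteriori (MAP) estimator is studied in [2, 6]. Spherical integrals are known rigorously at finite rank [3] and at sublinear rank [4]. At full rank they are given by a variational problem over measure-valued paths [5]. Our proofs do not use these asymptotics.

The shape of our formula comes from matrix models. A Gaussian approximation of the partition function turns the evidence into an external-field integral with a quadratic and logarithmic potential. Chekhov and Makeenko [8] solved the Hermitian version at large $N$ by the Schwinger–Dyson method of Brézin and Gross [7]. Langmann, Szabo and Zarembo [9] found the branch for positive matrices; see also [10]. The square-root ansatz and the quadratic equation (A6) below belong to that literature. We add the spherical constraint and prove that the formula is correct for real matrices, with an error that remains negligible down to $K=1$. The proof compares two solutions of a heat equation, in the spirit of [5, 11, 12].

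## 2 Spherical Boltzmann machines: Equilibrium for arbitrary data

Let $P_0$ be the uniform probability measure on $\{x\in\mathbb R^N:|x|^2=N\}$, with $N\ge2$. For a real symmetric matrix $W$, put

$$Z(W)=\int e^{x^\top Wx/2}\,dP_0,\qquad dP_W=\frac{e^{x^\top Wx/2}}{Z(W)}\,dP_0,\qquad \Sigma(W)=\int xx^\top dP_W .$$

Data $x^1,\dots,x^K$ on the sphere enter through $C=\frac1N\sum_k x^kx^{k\top}$. Given a weight decay $\gamma>0$ and an inverse learning temperature $\eta>0$, set

$$\Theta=\frac C\gamma,\qquad s=\sigma^2=\frac1{\gamma\eta},\qquad n=K\eta,\qquad \tau=\frac{sn}N=\frac K{\gamma N}.$$

The tempered posterior of [1] has density proportional to

$$e^{-\frac N{4s}\operatorname{tr}(W-\Theta)^2}Z(W)^{-n}.\tag{1}$$

Brackets $\langle\cdot\rangle$ denote the average over $W$ drawn from (1) and $x\sim P_W$. We normalize the tempered prior to be a probability measure. The evidence is then

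$$\mathcal Y=e^{\frac N{4s}\operatorname{tr}\Theta^2}\,\mathbb E\,Z(\Theta+\sigma X)^{-n},\tag{2}$$

where $X$ is a GOE matrix with density proportional to $e^{-N\operatorname{tr}X^2/4}$.

Let $\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $\Theta$, with unit eigenvectors $e_i$. For a function $f$, write $f_i=f(\theta_i)$ and $\overline f=\frac1N\sum_if_i$.

### 2.1 The evidence

For $p\in\mathbb R$ and $q>0$, define

$$S(\theta)=\sqrt{(\theta-p)^2+4q},\qquad \zeta(\theta)=\frac{\theta-p+S(\theta)}2,\qquad t=\frac\zeta S,\qquad \chi=\overline t,\qquad g=\overline{1/S}.$$

The two equations

$$q=\tau+s\chi,\qquad \overline\zeta=\tau+s\chi g\tag{3}$$

have a unique solution $(p,q)$ (App. A.1). At this solution, put $\mu=p+sg$ and

$$z(\theta)=\zeta(\theta)\Big[1-\frac sN\sum_j\frac{t_j}{q+\zeta(\theta)\zeta_j}\Big],\qquad w(\theta)=\theta-z(\theta),\tag{4}$$

$$\Psi=\tau(p-1)+\tfrac12\overline{\zeta^2}+\tau\,\overline{\ln\tfrac\zeta q}-\tfrac12s^2g^2\chi+\frac s{2N^2}\sum_{i,j}\ln\Big(1+\frac{\zeta_i\zeta_j}q\Big)-\frac1{2s}\int_\tau^q\frac{(a-\tau)^2}a\,da.\tag{5}$$

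Finally, let $\Phi(\Theta,n)=\frac{N^2}{2s}\big(\frac12\overline{\theta^2}-\Psi\big)$.

**Theorem 1 (evidence and posterior mean).** *For every $N\ge2$, every symmetric $\Theta$ and all $s,n>0$,*

$$|\ln\mathcal Y-\Phi(\Theta,n)|\le\mathcal E:=\frac N2\sqrt\tau+n\Big(\frac32\ln N+10\Big)+\frac12\ln\big(1+N^2(s+\tau)\big).$$

*Moreover, $\langle W\rangle=\Theta-\tau\langle xx^\top\rangle$ and*

$$\|\langle W\rangle-w(\Theta)\|_F^2\le4s\mathcal E/N.$$

For fixed $\gamma,\eta$ we have $\mathcal E=O(\sqrt{NK}+K\ln N)$. The error per sample and per coordinate is therefore $O(N^{-1/2})$, whatever the rank or norm of $C$. The proof is in App. B.

### 2.2 Trained weights and generated samples

The remaining results use the following assumption.

**(B)** The numbers $s$ and $L$ are fixed, $0\preceq\Theta\preceq LI$, $\overline\theta=\tau$ and $n\ge1/L$.

The relation $\overline\theta=\tau$ is automatic for data on the sphere. Assumption (B) includes the regimes DR1 and DR2.2 of [1]. It also includes fixed $\gamma,\eta$ with any $K$ and bounded $\|C\|$. Error terms refer to $N\to\infty$ and are uniform under (B).

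**Theorem 2 (spectral structure).** *Assume (B). There is a unique probability measure $\varrho$ on $(-\infty,\mu]$ such that*

$$G(\lambda)=\int\frac{d\varrho(a)}{\lambda-a},\qquad\omega(\lambda)=\lambda-sG(\lambda)-\frac\tau{\lambda-\mu}$$

*satisfy $\omega(\mu+z(\theta))=\theta$ for all real $\theta$. Fix $\lambda$ with $\operatorname{Im}\lambda>0$, and let $R=(\lambda-W)^{-1}$.*

*(a) $\|\langle W\rangle-w(\Theta)\|_{\rm op}\to0$.*

*(b) For deterministic unit vectors $u,v$, both $\frac1N\operatorname{tr}R-G(\lambda)$ and $u^\top[R-r(\lambda;\Theta)]v$ tend to zero in probability, where*

$$r(\lambda;\theta)=\frac{\lambda-\mu-z(\theta)}{(\lambda-\mu)(\omega(\lambda)-\theta)}.\tag{6}$$

*(c) $\frac1N\langle x^\top Rx\rangle=\dfrac{1-G(\lambda)}{\lambda-\mu}+o(1)$.*

*(d) With errors tending to zero in $L^2$, $\frac1Nx^\top Wx=\mu-1+o(1)$ and $\frac2N\ln Z(W)=\mu-1-F+o(1)$, where*

$$F=\tfrac12sg^2-\overline{\ln(\zeta/q)}-\chi+\frac\tau s\ln\frac q\tau.$$

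Thus $\varrho$ replaces the semicircle law, and (6) describes how each data direction is spread over the eigenvectors of $W$. The proof is in App. C.

### 2.3 Equilibrium phase diagram

Eigenvalues of $W$ can coalesce, so we measure overlaps using spectral windows. The condensate $h^2$ is the atom at $\mu$ of the limiting spectral measure in Theorem 2(c). The alignment $u_k^2$ is the atom, at the limit of the $k$-th largest eigenvalue $\lambda_k(W)$, of the limiting spectral measure of $W$ in the direction $e_k$. For an isolated outlier, $u_k^2$ is the usual squared eigenvector overlap.

Let $c_k=\gamma\theta_k$ and $J(a)=a+s/a$. Let $p_0\ge1$ be the unique positive root of

$$\sum_k(c_k-\gamma p_0)_+=K\Big(1-\frac1{p_0}\Big),\qquad\text{and set}\quad p_*=\max(p_0,\sigma).\tag{7}$$

**Theorem 3 (sublinear sample size).** *Assume (B) and $\tau\to0$. Then $\mu=J(p_*)+o(1)$, the empirical spectrum of $W$ tends to the semicircle law on $[-2\sigma,2\sigma]$, and*

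$$\ln\mathcal Y=\frac{N^2}{2s}\big(\tfrac12\overline{\theta^2}-\Psi_0\big)+o(Nn),$$

$$\Psi_0=\tau\Big(J(p_*)-1-\ln p_*-\frac s{2p_*^2}\Big)+\frac1N\sum_{\theta_k>p_*}\int_{p_*}^{\theta_k}\big(J(a)-J(p_*)\big)\,da.\tag{8}$$

*Fix $k$, and suppose that $p_*$ and $\theta_k$ converge. Use the same letters for their limits, and put $\vartheta_k=\min\{\max(\theta_k,\sigma),p_*\}$. Then*

$$\lambda_k(W)\to J(\vartheta_k)\ \text{ in probability},\qquad u_k^2=\Big(1-\frac s{\theta_k\vartheta_k}\Big)_+,\qquad h^2=1-\frac1{p_*}.$$

Here $u_k^2=0$ if $\theta_k=0$. For fixed $K$, these are the formulas of [1, Sec. 2.1 and App. A], up to the normalization of the measures. The phases correspond to three cases.

- If $p_*=1$, samples do not condense. Mode $k$ detaches and aligns exactly when $\eta c_k^2>\gamma$.
- If $p_*=p_0>\max(1,\sigma)$, samples condense. The modes with $c_k>\gamma p_0$ coalesce into one outlier, and $1/p_0$ is the parameter $g_1$ of [1].
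- If $p_*=\sigma>1$, samples condense at the bulk edge, with or without alignment.

**Theorem 4 (proportional sample size).** *Suppose that $K/N\to\alpha\in(0,\infty)$, that $\|C\|$ is bounded, and that the empirical spectrum of $C$ converges. For every $\gamma,\eta>0$, the quantities $N^{-2}\ln\mathcal Y$, $\mu$ and $F$ converge. Their limits are given by the formulas above, with averages taken over the limiting spectrum. They are real-analytic in $(\gamma,\eta)\in(0,\infty)^2$, and $h^2=0$.*

The sharp transitions of Theorem 3 are therefore rounded at every positive load $\alpha$. Individual outliers may still detach, since they do not affect the order $N^2$. Both theorems are proved in App. D.

## 3 Generative metrics for general teachers

The student is either a posterior draw $P_W$ or the posterior predictive $P_{\rm pp}=\langle P_W\rangle$.

**Corollary 5.** *Assume (B).*

*(a) For any teacher $P^*$ with $D_{\rm KL}(P^*\|P_0)<\infty$ and second-moment matrix $\Sigma^*$,*

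$$\frac{\langle D_{\rm KL}(P^*\|P_W)\rangle}N=\frac{D_{\rm KL}(P^*\|P_0)}N-\frac{\operatorname{tr}\Sigma^*w(\Theta)}{2N}+\frac{\mu-1-F}2+o(1).$$

*(b) If $P^*=P_{W^*}$ with $\operatorname{tr}W^{*2}=O(n)$, then*

$$\frac{\langle D_{\rm KL}(P_W\|P^*)\rangle}N=\frac F2-\frac{\operatorname{tr}W^*z(\Theta)}{2N\tau}+\frac{\ln Z(W^*)}N+o(1).$$

*(c) Uniformly in $x$ on the sphere,*

$$\ln\frac{dP_{\rm pp}}{dP_0}(x)=\Phi\big(\Theta+\tfrac sNxx^\top,\,n+1\big)-\Phi(\Theta,n)+o(N).$$

Part (b) covers the rank-one teacher of [1]. When $K\propto N$, it covers every teacher of bounded operator norm. Part (c) uses the evidence-ratio identity of [2]. See App. E.

## 4 Conclusion, limitations, and broader impact

The equilibrium of the SBM is solvable without any low-dimensional structure in the data. The same two equations describe the finite-sample phase diagram and the proportional regime.

**Limitations.** We do not treat the training dynamics of [1]. Data whose rescaled spectrum is unbounded are covered by Theorem 1 only. We do not claim that the error $\mathcal E$ is optimal.

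**Broader impact.** The work is mathematical and introduces no new model or data.

## A Properties of the closed form

In this appendix, $\theta_1,\dots,\theta_N,s,\tau$ are independent variables. For all $p\in\mathbb R$ and $q>0$, direct calculation gives

$$\theta-p=\zeta-\frac q\zeta,\quad S=\zeta+\frac q\zeta,\quad\partial_\theta\zeta=t=\frac{\zeta^2}{\zeta^2+q},\quad\partial_q\zeta=\frac1S,\quad\zeta t=\zeta-\frac qS,\quad\frac q{S^2}=t(1-t),\tag{A1}$$

$$\frac{t_i\zeta_j+t_j\zeta_i}{q+\zeta_i\zeta_j}=\frac{t_i}{S_j}+\frac{t_j}{S_i},\qquad\partial_q\ln\Big(1+\frac{\zeta_i\zeta_j}q\Big)=\frac1{S_iS_j}-\frac{t_it_j}q.\tag{A2}$$

### A.1 Existence and uniqueness

This argument applies to averages over any compactly supported probability measure. Put $V(p,q)=\overline\zeta$. Then $V_p=-\chi$, $V_q=g$, $V_{pp}>0$ and $V_{qq}<0$.

For $a\in(0,1)$, set $q=\tau+sa$ and define $p(a)$ uniquely by $\chi=a$. We need a zero of $f(a)=V-\tau-saV_q$. Since $p'=-(1+sV_{pq})/V_{pp}$,

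$$f'(a)=a\Big[\frac{(1+sV_{pq})^2}{V_{pp}}-s^2V_{qq}\Big]>0.$$

As $a\to0$, we have $p\to+\infty$ and $f\to-\tau$. As $a\to1$, we have $p\to-\infty$ and $f\to+\infty$. There is thus exactly one solution. It is real-analytic in the parameters by the implicit function theorem.

### A.2 Elementary bounds

By (A2), $\overline z=\overline\zeta-s\chi g$ for all $p,q$. Now impose (3), and put $b_j=q/(q+\zeta\zeta_j)\in(0,1)$. Then

$$\frac z\zeta=\frac\tau q+\frac s{qN}\sum_jt_j(1-b_j),\qquad\frac{dz}{d\zeta}=\frac\tau q+\frac s{qN}\sum_jt_j(1-b_j^2).$$

Using $1-b^2\le2(1-b)$ and $S\ge2\sqrt\tau$, we obtain, with $z'=dz/d\theta$,

$$\overline z=\tau,\qquad\frac\tau q\le\frac z\zeta\le1,\qquad0<z'\le\min\Big(1,\frac z{\sqrt\tau}\Big).\tag{A3}$$

In particular, $z$ maps $\mathbb R$ increasingly onto $(0,\infty)$. Together with (A1) and $1/S\le\zeta/q$, this gives

$$\tau\le\overline\zeta\le q\le\tau+s,\qquad g\le1,\qquad g^2\le\frac\chi q,\qquad\overline{\zeta t}=\tau(1-g).\tag{A4}$$

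If $0\le\theta_i\le L$ for all $i$, and $M=L+s+\tau$, then

$$1-2M\le p\le1+L+\sigma,\qquad\tau/\chi\le1+2M.\tag{A5}$$

To see this, note that $\zeta_i\le\overline\zeta+L\le M$. Since $g\le1$, some $i$ satisfies $1\le S_i\le2M+p$.

Next, if $d=p-L>0$, then $\zeta_i\le q/d$ and $t_i\le q/d^2$. Hence $q\le\overline\zeta+s\chi\le q(1/d+s/d^2)$, which forces $d\le1+\sigma$.

Finally, (A4) gives $\tau/\chi\le M+\sqrt{\tau/\chi}$, which implies the last bound.

### A.3 A quadratic equation

For all real $\theta$,

$$z(\theta)\big(z(\theta)-\theta+\mu\big)=\tau+\frac sN\sum_j\frac{z(\theta)-z_j}{\theta-\theta_j}.\tag{A6}$$

*Proof.* View $\theta$ and $z$ as rational functions of $\zeta\in\mathbb C$. The involution $\zeta\mapsto-q/\zeta$ fixes $\theta$, and it sends $z$ to

$$\tilde z=-\frac q\zeta+\frac sN\sum_j\frac{t_j}{\zeta-\zeta_j}.$$

We have

$$t_j\Big[\frac1{\zeta-\zeta_j}-\frac\zeta{q+\zeta\zeta_j}\Big]=\frac1{\theta-\theta_j}-\frac1{S_j},$$

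so $z+\tilde z=\theta-\mu+\frac sN\sum_j(\theta-\theta_j)^{-1}$. Consequently,

$$z(z-\theta+\mu)-\frac sN\sum_j\frac{z-z_j}{\theta-\theta_j}=-z\tilde z+\frac sN\sum_j\frac{z_j}{\theta-\theta_j}.$$

The right side is invariant under the involution. The left side can have poles only at $0,\infty,\zeta_j,-q/\zeta_j$.

It is regular at each $\zeta_j$. As $\zeta\to0$ it tends to $\tau$, because $z\sim\tau\zeta/q$ and $\theta\sim-q/\zeta$. By invariance it has no poles on the Riemann sphere, so it equals $\tau$. ∎

### A.4 Derivatives of $\Psi$

Let $\mu,\delta,q$ be free variables, with $p=\mu-\delta$, and define

$$\mathcal A=\tau(\mu-1)+\overline{\tfrac12\zeta^2-\delta\zeta+\tau\ln\tfrac\zeta q}+\frac{\delta^2(q-\tau)}{2s}+\frac s{2N^2}\sum_{i,j}\ln\Big(1+\frac{\zeta_i\zeta_j}q\Big)-\frac1{2s}\int_\tau^q\frac{(a-\tau)^2}a\,da.$$

Put $\kappa_1=sg-\delta$ and $\kappa_2=\tau+s\chi-q$. Differentiating with (A1) and (A2) gives

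$$N\mathcal A_{\theta_i}=z_i+\kappa_1t_i+\frac{\kappa_2}{S_i},\qquad\mathcal A_\mu=\tau-\sum_i\mathcal A_{\theta_i},$$

$$\mathcal A_\delta=\sum_i\mathcal A_{\theta_i}-\overline\zeta+\frac{\delta(q-\tau)}s=\frac{\kappa_1\kappa_2}s,\qquad\mathcal A_q=\frac{\kappa_1^2}{2s}-\frac{\kappa_2^2}{2sq}.$$

The solution of (3), with $\delta=sg$, is therefore a stationary point, and its value is $\Psi$. It follows that

$$N\Psi_{\theta_i}=z_i,\qquad\Psi_\tau=\mathcal A_\tau=\mu-1-F.\tag{A7}$$

Both $\mathcal A_\delta$ and $\mathcal A_q$ are quadratic in $(\kappa_1,\kappa_2)$. Hence every second derivative of $\mathcal A$ involving $\delta$ or $q$ vanishes at the solution. Differentiating the first expression for $\mathcal A_\delta$ in $\theta_i$ and in $\tau$ then gives

$$N\sum_j\mathcal A_{\theta_i\theta_j}=t_i,\qquad N\mathcal A_{\theta_i\mu}=-t_i,\qquad\mathcal A_{\mu\mu}=\chi,\qquad\mathcal A_{\tau\mu}=1-g.$$

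Let $B_{ij}=q\,t_it_j/(q+\zeta_i\zeta_j)^2$. For $i\ne j$ we have $N\mathcal A_{\theta_i\theta_j}=sB_{ij}/N$. Also, (4) gives $z_i'=t_i-\frac sN\sum_jB_{ij}$.

For external variables $a,b$, the chain rule yields $\Psi_{ab}=\mathcal A_{ab}-\mathcal A_{a\mu}\mathcal A_{b\mu}/\chi$. Let $\Lambda\succeq0$ be the graph Laplacian with edge weights $sB_{ij}/N$, and let $\mathbf t=(t_i)$. Then

$$H:=N\nabla_\theta^2\Psi=\operatorname{diag}(\mathbf t)-\Lambda-\frac{\mathbf t\mathbf t^\top}{N\chi}\preceq I,\qquad\operatorname{tr}H=\sum_iz_i'+\frac sN\sum_iB_{ii}-\frac{\overline{t^2}}\chi,\tag{A8}$$

$$\Psi_{\tau\tau}=-\frac1s\ln\frac q\tau-\frac{(1-g)^2}\chi.\tag{A9}$$

**Scaling.** Write $\phi=\Psi/\tau$. A subscript $\beta>0$ denotes evaluation at $(\beta\theta,\beta^2s,\beta^2\tau)$, which leaves $n$ unchanged.

If we also replace $(\mu,\delta,q)$ by $(\beta\mu,\beta\delta,\beta^2q)$, then $\mathcal A/\tau$ increases by $(\beta-1)\mu-\ln\beta$. Thus $\phi_\beta$ is the stationary value of $\mathcal A/\tau+(\beta-1)\mu-\ln\beta$, attained at multiplier $\mu_\beta/\beta$. Differentiating the value and the stationarity condition gives

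$$\partial_\beta\phi_\beta=\frac{\mu_\beta-1}\beta,\qquad\partial_\beta\frac{\mu_\beta}\beta=-\frac\tau{\chi_\beta}.\tag{A10}$$

## B Proof of Theorem 1

### B.1 The partition function

Define

$$\phi^0(W)=\min_{m>\lambda_1(W)}\Big\{m-1-\frac1N\ln\det(m-W)\Big\}.$$

The minimizer $\hat\mu(W)$ solves $\operatorname{tr}(\hat\mu-W)^{-1}=N$. Put $\ell_N=\frac32\ln N+10$.

**Lemma 6.** *For every symmetric $W$, $\ 0\le\frac N2\phi^0(W)-\ln Z(W)\le\ell_N$.*

*Proof.* We use the angular Gaussian envelope of [13]. Let $A=\hat\mu-W$ and $y\sim\mathcal N(0,A^{-1})$. The vector $x=\sqrt N y/|y|$ has density $(\det A)^{1/2}Q^{-N/2}$ with respect to $P_0$, where $Q=x^\top Ax/N$. Hence

$$Z(W)=e^{N\phi^0/2}\,\mathbb E\,e^{-\frac N2(Q-1-\ln Q)}\le e^{N\phi^0/2}.$$

For the other bound, note that $1/Q$ has the law of $f(u)=u^\top A^{-1}u$, with $u$ uniform on the unit sphere.

The sign of $f-1$ is that of $Y=\mathbf g^\top(A^{-1}-I)\mathbf g$, where $\mathbf g$ is standard Gaussian and $u=\mathbf g/|\mathbf g|$. This form is centered and satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Unless $Y\equiv0$,

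$$\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=2\,\mathbb EY_\pm\le2\sqrt{\mathbb EY^2\;\mathbb P(\pm Y>0)}.$$

So each of the events $f\le1$ and $f\ge1$ has probability at least $1/60$.

With probability at least $60^{-2}$, the great circle through two independent uniform points therefore contains a point where $f=1$. On that circle, $f$ is $\pi$-periodic and $N$-Lipschitz in the angle, because $0\preceq A^{-1}\preceq NI$. Thus $|f-1|\le1/(2\sqrt N)$ on a fraction at least $1/(\pi N^{3/2})$ of the circle.

On this set, $Q-1-\ln Q\le(f-1)^2/f\le1/(2N)$. A uniform point of the random circle is uniform on the sphere. The expectation above is therefore at least $e^{-1/4}/(3600\pi N^{3/2})\ge e^{-\ell_N}$. ∎

### B.2 Comparison along the heat flow

Fix $N$ and $n$, so that $\tau=\rho s$ with $\rho=n/N$. Define

$$U(s,\Theta)=e^{-N^2\Psi/(2s)}=e^{-Nn\phi/2}.$$

By (A3) and (A7), the derivatives $\phi_{\theta_i}$ are positive and sum to one. Hence $\phi$ is 1-Lipschitz in $\Theta$ for the operator norm.

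**Initial condition.** We claim that $\phi\to\phi^0(\Theta)$ as $s\to0$.

By (A4), $v_i:=\zeta_i/q\le N$. Thus $\chi\le N^2q\to0$, $q/\tau\to1$ and $\overline v\to1$. Since $p-\theta_i=1/v_i-\zeta_i$, the number $p$ stays bounded. Each of its limit points $p'$ satisfies $p'-\theta_i\ge1/N$ and $\overline{(p'-\theta)^{-1}}=1$. So $p\to\hat\mu(\Theta)$.

After division by $\tau$, all terms of (5) tend to zero except $p-1+\overline{\ln v}$. This tends to $\phi^0(\Theta)$.

**The residual.** A smooth symmetric function $f$ of the eigenvalues is a smooth function of the matrix [14]. In an eigenbasis, its Hessian acts by $\nabla_\theta^2f$ on diagonal directions, and by $(f_{\theta_i}-f_{\theta_j})/(\theta_i-\theta_j)$ on the off-diagonal direction $(i,j)$ [15].

Let $\Delta$ be the Laplacian for the Frobenius norm. Put $D_{ij}=(z_i-z_j)/(\theta_i-\theta_j)$, interpreted as $z_i'$ at coincident points. Then

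$$\frac1N|\nabla\ln U|^2=\frac{N^2}{4s^2}\overline{z^2},\qquad\frac1N\Delta\ln U=-\frac1{2s}\Big(\operatorname{tr}H+\sum_{i<j}D_{ij}\Big).$$

Take (A10) at $\beta=1$, and then average (A6) over the $\theta_i$. This gives

$$2s\tau\frac{d\phi}{ds}=\tau(\mu-1)-\overline{\theta z}=\frac s{N^2}\sum_{i,j}D_{ij}-\overline{z^2}.$$

The terms $\overline{z^2}$ and the off-diagonal $D_{ij}$ cancel in the heat equation. With (A8), we obtain

$$\Big(\partial_s-\frac\Delta N\Big)U=\mathcal RU,\qquad\mathcal R=\frac1{2s}\Big[\frac12\sum_iz_i'+\frac sN\sum_iB_{ii}-\frac{\overline{t^2}}\chi\Big].$$

By (A3), $0\le\sum_iz_i'\le N\sqrt\tau$. Also $0\le sB_{ii}=s\,t_i^2(1-t_i)^2/q\le t_i^2/\chi$. Finally $\overline{t^2}/\chi\le\max_it_i$, and $t_i/(1-t_i)=\zeta_i^2/q\le N^2(s+\tau)$. Uniformly in $\Theta$, we conclude that

$$-\frac12\,\frac{N^2(1+\rho)}{1+N^2(1+\rho)s}\le\mathcal R\le\frac N4\sqrt{\frac\rho s}.\tag{B1}$$

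Both bounds are integrable at $s=0$.

**Integration.** For $0<s'\le s$, let $\mathcal J(s')=\mathbb E\,U(s',\Theta+\sqrt{s-s'}\,X)$. The formulas above bound $\partial_s\ln U$, $\nabla\ln U$ and $\nabla^2\ln U$ uniformly in $\Theta$, for $s'$ in compact subsets of $(0,\infty)$.

We may therefore differentiate under the expectation and integrate by parts. Each Frobenius coordinate of $X$ has variance $2/N$, so $\mathcal J'=\mathbb E[\mathcal RU]$. Thus $\mathcal J'/\mathcal J$ obeys the bounds (B1).

The initial condition, the Lipschitz bound and dominated convergence give $\mathcal J(0+)=\mathbb E\,e^{-Nn\phi^0(\Theta+\sigma X)/2}$. Integrating (B1) and applying Lemma 6 yields

$$-\frac N2\sqrt\tau\le\ln\mathbb E\,Z(\Theta+\sigma X)^{-n}+\frac{N^2}{2s}\Psi\le n\ell_N+\frac12\ln\big(1+N^2(s+\tau)\big).\tag{B2}$$

By (2), this proves the evidence estimate.

### B.3 The posterior mean

Take $\Theta$ diagonal, and put $\Psi_N=-\frac{2s}{N^2}\ln\mathbb E\,Z(\Theta+\sigma X)^{-n}$. The posterior is invariant under conjugation by diagonal sign matrices. Hence $\langle W\rangle$, $\langle xx^\top\rangle$ and $\langle R\rangle$ are diagonal.

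Differentiating either $Z$ or the Gaussian density gives

$$\hat z_i:=N\partial_{\theta_i}\Psi_N=\tau\langle x_i^2\rangle=\theta_i-\langle W_{ii}\rangle.$$

Since $\ln Z$ is convex and marginals of log-concave functions are log-concave [16], $\Psi_N$ is convex in $\theta$.

By (B2), $N(\Psi_N-\Psi)$ takes values in an interval of length $2s\mathcal E/N$ that does not depend on $\theta$. Together with (A8), this gives, for all $v\in\mathbb R^N$,

$$\hat z\cdot v\le N\Psi_N(\theta+v)-N\Psi_N(\theta)\le z\cdot v+\tfrac12|v|^2+2s\mathcal E/N.$$

Taking $v=\hat z-z$ completes the proof. ∎

## C Proof of Theorem 2

Take $\Theta$ diagonal. Under (B), $\mathcal E/(Nn)=O(N^{-1/2})$.

The posterior is $N/(2s)$-strongly log-concave. Every function $f$ that is 1-Lipschitz for the Frobenius norm therefore satisfies [17]

$$\operatorname{Var}f\le\frac{2s}N,\qquad\mathbb P(|f-\langle f\rangle|>a)\le2e^{-Na^2/(4s)}.\tag{C1}$$

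This applies to $\hat\mu$, to $\frac2N\ln Z$ and to each $\lambda_k$. All of these are monotone in $W$ and increase by $a$ when $aI$ is added.

We also have $0\preceq N\nabla^2_\theta\Psi_N=I-\frac N{2s}\operatorname{Cov}\big((W_{ii})_i\big)\preceq I$, so $\theta\mapsto\hat z$ is 1-Lipschitz. Exchanging $\theta_i$ and $\theta_j$ gives $|\hat z_i-\hat z_j|\le|\theta_i-\theta_j|$. Since $\overline{\hat z}=\tau\le L$, it follows with (C1) that

$$0\le\hat z_i\le2L,\qquad\langle(W^2)_{ii}\rangle\le4L^2+2s.\tag{C2}$$

### C.1 Energy and partition function

Use $m=\beta\hat\mu(W)$ in the definition of $\phi^0(\beta W)$. Lemma 6 gives, for all $\beta>0$,

$$\frac2N\ln\frac{Z(\beta W)}{Z(W)}\le(\beta-1)\hat\mu(W)-\ln\beta+\frac{2\ell_N}N.\tag{C3}$$

Apply Jensen's inequality to $\langle(Z(\beta W)/Z(W))^{-n}\rangle$, and use (B2) at the scales $1$ and $\beta$. For fixed $\beta$,

$$\phi_\beta-\phi_1\le(\beta-1)\langle\hat\mu\rangle-\ln\beta+o(1).$$

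By (A5) and (A10), the left side is $(\beta-1)\mu-\ln\beta+O((\beta-1)^2)$. Letting $\beta$ approach $1$ from both sides shows that $\langle\hat\mu\rangle=\mu+o(1)$.

Inequality (C3) also says that, under $P_W$, the moment generating function of $N\hat\mu-x^\top Wx$ is at most $e^{\ell_N}$ times that of a chi-squared variable with $N$ degrees of freedom. Put $\xi=1+x^\top Wx/N-\mu$. Chernoff's bound and (C1) show that $\langle\xi^2\mathbf 1_{|\xi|>\epsilon}\rangle$ is exponentially small in $N$, for each $\epsilon>0$. Using $x_i^2\le N$ and (C2), we obtain

$$\langle\xi^2\rangle\to0,\qquad\max_i\tau\langle\xi^2x_i^2\rangle\to0.\tag{C4}$$

At fixed $\theta$ and $s$, the function $\Psi_N$ is concave in $\tau$, with derivative $\frac2N\langle\ln Z\rangle$. On $[\tau/2,2\tau]$, we have $\Psi_N-\Psi=o(\tau)$ by (B2), and $\Psi_{\tau\tau}=O(1/\tau)$ by (A5) and (A9).

Difference quotients with steps $\pm\epsilon\tau$ now give $\frac2N\langle\ln Z\rangle=\Psi_\tau+o(1)$. With (A7) and (C1), this proves (d).

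### C.2 The resolvent equation

For any matrix $A$, the tangent field $Ax-(x^\top Ax/N)x$ has divergence $\operatorname{tr}A-x^\top Ax$ on the sphere. Integration by parts under $P_W$ therefore gives $I=\int(\mu+\xi-W)xx^\top dP_W$. Multiplying by $R$,

$$(\lambda-\mu)R\Sigma=\Sigma-R+\int\xi\,Rxx^\top dP_W.\tag{C5}$$

The normalized trace of (C5), together with (C4), shows that (c) follows from (b).

Integration by parts in $W$ gives

$$\langle R(W-\Theta+\tau\Sigma)\rangle=\frac sN\langle R\operatorname{tr}R+R^2\rangle.\tag{C6}$$

Since $\Sigma$ commutes with $W$, we have $R\Sigma R^*\preceq\Sigma/(\operatorname{Im}\lambda)^2$. By Cauchy–Schwarz, (C2) and (C4), it follows that $\tau\langle\xi(Rx)_ix_i\rangle=o(1)$ uniformly in $i$.

Put $r_i=\langle R_{ii}\rangle$ and $m=\overline r$. Insert (C5) into the $(i,i)$ entry of (C6), and factor the product on the right using (C1). With $a_i=\hat z_i$, the result is

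$$(\lambda-\mu)\Big(\lambda-sm-\frac\tau{\lambda-\mu}-\theta_i\Big)r_i=\lambda-\mu-a_i+o(1),\tag{C7}$$

uniformly in $i$.

### C.3 Stability of the resolvent equation

Consider a sequence satisfying (B) along which $\tau,p,q,\mu$ converge and the empirical law of the $\theta_i$ converges to $\nu$. By (A5), every sequence has such a subsequence.

Call a family of numbers $a_i\in[0,2L]$ and probability measures $\pi_i$ *admissible* if the following hold.

1. The $\pi_i$ have uniformly bounded second moments, and $\max_i\pi_i((\mu+\epsilon,\infty))\to0$ for each $\epsilon>0$.
2. $\overline{(a-z)^2}\to0$.
3. The Stieltjes transforms $r_i$ of the $\pi_i$, with $m=\overline r$, satisfy (C7) for each $\lambda$ in the upper half-plane.

The numbers $\hat z_i$ and the mean spectral measures of $W$ in the directions $e_i$ form an admissible family. This follows from (C2), the inequality $\lambda_1<\hat\mu$, Theorem 1 and (C7).

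**Lemma 7.** *There are a probability measure $\varrho_\infty$ and a function $z_\infty$, the same for all admissible families, such that $\overline\pi\to\varrho_\infty$ and $\max_i|a_i-z_\infty(\theta_i)|\to0$. If $\lim\tau=0$, then $\varrho_\infty$ is the semicircle law on $[-2\sigma,2\sigma]$. If $\lim\tau>0$, then $z_\infty=\lim z$.*

*Proof.* Use $\tau$ and $\mu$ also for their limits. Pass to a subsequence along which $\overline\pi\to\varrho_\infty$. This measure is supported in $(-\infty,\mu]$. Define $G_\infty$ and $\omega_\infty$ from it as in Theorem 2. Since $\omega_\infty'\ge1$ on $(\mu,\infty)$, the function

$$z_\infty(\theta)=\inf\{y>0:\omega_\infty(\mu+y)>\theta\}\tag{C8}$$

is 1-Lipschitz.

Take any sequence of indices along which $(\theta_i,a_i,r_i)\to(\theta,a,r)$. The limit of (C7) extends analytically to $\lambda>\mu$, where $r>0$. Hence $\omega_\infty(\mu+y)-\theta$ has the sign of $y-a$ for every $y>0$. This means that $a=z_\infty(\theta)$, which proves the uniform convergence of the $a_i$.

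Now solve (C7) for $r_i$, noting that the large bracket has imaginary part at least $\operatorname{Im}\lambda$. Averaging over $i$ gives

$$G_\infty(\lambda)=\int\frac{\lambda-\mu-z_\infty(\theta')}{(\lambda-\mu)(\omega_\infty(\lambda)-\theta')}\,d\nu(\theta').\tag{C9}$$

It remains to identify the limit.

*Case $\tau=0$.* Here $\nu=\delta_0$, and $z_\infty(0)=\lim\overline a=0$. Then (C9) reads $G_\infty(\lambda-sG_\infty)=1$, which characterizes the semicircle law.

*Case $\tau>0$.* The explicit functions $z$ converge locally uniformly to a real-analytic function $z^\circ$. It satisfies (A6) with the average taken over $\nu$.

The function $z_\infty$ is also real-analytic, because it is the inverse of the bijection $\omega_\infty(\mu+\cdot):(0,\infty)\to\mathbb R$. By condition 2, $z_\infty=z^\circ$ holds $\nu$-almost everywhere.

For $\theta>L$, put $\lambda=\mu+z_\infty(\theta)$ in (C9). This shows that $z_\infty(\theta)$ and $z^\circ(\theta)$ both solve

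$$Y(Y-\theta+\mu)=\tau+s\int\frac{Y-z^\circ(\theta')}{\theta-\theta'}\,d\nu(\theta').$$

As $\theta\to\infty$, the two roots sum to $\theta+O(1)$, while both functions are asymptotic to $\theta$. They therefore agree for large $\theta$, and hence everywhere by analyticity. This determines $G_\infty$ on $(\mu,\infty)$, and so determines $\varrho_\infty$. ∎

### C.4 Conclusion of the proof

Fix one instance $(\Theta,s,n)$. Apply Lemma 7 to the posteriors for $(\Theta\otimes I_k,s,kn)$ as $k\to\infty$. Along this sequence, $\tau$, $\mu$ and $z$ are constant.

This produces $\varrho$. It is unique because its defining relation prescribes $G$ on $(\mu,\infty)$. By (C2) and (C7), we also obtain $z_i\le2L$, and each $r(\cdot;\theta_i)$ is the transform of a probability measure on $(-\infty,\mu]$ with second moment at most $4L^2+2s$. These measures average to $\varrho$.

Along any sequence as in App. C.3, the explicit family $(z_i,r(\cdot;\theta_i))$ is therefore admissible too. Applying Lemma 7 to both families, and then (C7), gives

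$$\max_i|\hat z_i-z_i|\to0,\qquad\max_i|\langle R_{ii}\rangle-r(\lambda;\theta_i)|\to0.$$

The subsequence argument makes these limits uniform under (B). The first is (a). The second gives (b), since $\langle R\rangle$ is diagonal and $u^\top Rv$ concentrates by (C1). ∎

## D Proofs of the phase diagram

### D.1 The multiplier when $\tau\to0$

We assume only that $s$ is fixed, $0\le\theta_i\le L$ and $\overline\theta=O(\tau)$. Define $p_0$ as the positive zero of

$$f(p)=1-\frac1p-\frac{\overline{(\theta-p)_+}}\tau.$$

This agrees with (7). The slope of $f$ is at least $p^{-2}$, and $1\le p_0\le\max(1,L)$. We show that

$$p=p_*+o(1),\qquad\mu=J(p_*)+o(1).\tag{D1}$$

Since $\zeta\ge\sqrt{qt}$, (A4) and Jensen's inequality give $\tau\ge\overline{\zeta t}\ge\sqrt q\,\chi^{3/2}\ge\sigma\chi^2$. Hence $q\to0$.

Pass to a subsequence along which $p\to p_\infty$. We have $p_\infty\ge0$, because $-p\le\overline\zeta\le q$.

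For fixed $\epsilon>0$, the indices with $\theta_i>\epsilon$ form a fraction $O(\tau)$ of all indices. They contribute $O(\sqrt\tau)$ to $g$, since $S\ge2\sqrt\tau$. The other indices satisfy $|S_i-p_\infty|\le\epsilon+o(1)$.

As $g\le1$, it follows that $p_\infty\ge1$ and $g\to1/p_\infty$. The bound $g^2\le\chi/q\le1/s$ then gives $p_\infty\ge\sigma$.

By (A1), $\zeta t\ge(\theta-p)_+$. So (A4) gives $f(p)\ge-o(1)$, and hence $p\ge p_0-o(1)$. This proves (D1) if $p_\infty=\sigma$.

If $p_\infty>\sigma$, fix $\epsilon\in(0,p_\infty-\sigma)$. For $\theta_i\le\epsilon$ we have $\zeta_i\le q/(p-\epsilon)$ and $t_i\le q/(p-\epsilon)^2$. Thus $q\le O(\tau)+sq/(p-\epsilon)^2$, so $q=O(\tau)$.

For the remaining indices, use $\zeta\le(\theta-p)_++\sqrt q$. We obtain

$$0\le\overline{\zeta t}-\overline{(\theta-p)_+}\le O(q^2)+O(\tau\sqrt q)=o(\tau).$$

Hence $f(p)=o(1)$ and $p=p_0+o(1)$. This proves (D1).

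### D.2 Proof of Theorem 3

**Evidence.** By App. B.2, $\phi_\beta\to\phi^0(0)=0$ as $\beta\to0$. So (A10) gives

$$\frac\Psi\tau=\int_0^1\frac{\mu_\beta-1}\beta\,d\beta.$$

Replace $p_*$ by a variable $p$ in (8). The derivative of $\Psi_0/\tau$ in $p$ is then $(1-s/p^2)f(p)$. Thus $p_*$ is the unique minimizer over $p\ge\sigma$.

Rescaling $(\theta,p,s,\tau)$ to $(\beta\theta,\beta p,\beta^2s,\beta^2\tau)$ adds $(\beta-1)J(p)-\ln\beta$ to this function. For small $\beta$, the minimum is $\beta^2s/2$. The envelope theorem therefore gives

$$\frac{\Psi_0}\tau=\int_0^1\frac{\mu^0_\beta-1}\beta\,d\beta,$$

where $\mu_\beta^0$ is $J(p_*)$ evaluated at the rescaled parameters.

Both integrands are uniformly bounded, by (A5) and the bounds on $p_0$. Their difference tends to zero for each $\beta$, by (D1). Hence $\Psi=\Psi_0+o(\tau)$, and Theorem 1 gives the evidence formula.

**Overlaps.** By Lemma 7, the limiting spectrum is semicircular. Therefore $\omega=1/G$, $\lambda=J(\omega)$ and $\omega(\mu)=p_*$ in the limit. Formula (C8) becomes $z_\infty(\theta)=J(\max(\theta,p_*))-J(p_*)$. Substituting in (6),

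$$r(\lambda;\theta)\to\frac1{\omega-\theta}\quad(\theta\le p_*),\qquad r(\lambda;\theta)\to\frac{1-s/(\omega\theta)}{\lambda-\mu}\quad(\theta>p_*).$$

At $\theta=\theta_k$, the atom at $J(\vartheta_k)$ is $\lim_{\lambda\downarrow J(\vartheta_k)}(\lambda-J(\vartheta_k))\,r=(1-s/(\theta_k\vartheta_k))_+$. Likewise, Theorem 2(c) gives $h^2=1-G(\mu)=1-1/p_*$.

**Lower bound on $\lambda_k$.** If $\theta_k\le\sigma$, the bound follows from the semicircle law.

Otherwise, pass to a subsequence along which $\theta_1,\dots,\theta_k$ converge. The atoms just computed are positive for all $i\le k$, and they lie at or above $J(\vartheta_k)$.

Let $\psi:\mathbb R\to[0,1]$ be continuous, zero below $J(\vartheta_k)-\epsilon$, and one above $J(\vartheta_k)$. By Theorem 2(b), the leading $k\times k$ block of $\psi(W)$ converges in probability to a positive definite diagonal matrix. So $\psi(W)$ has rank at least $k$, and $\lambda_k\ge J(\vartheta_k)-\epsilon$, with probability tending to one.

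**Upper bound on $\lambda_k$.** First, $\lambda_k<\hat\mu$, and $\hat\mu\to J(p_*)$ in probability.

For a second bound we adapt the comparison in [1, App. B.1]. Let $X_T$ be a symmetric Brownian motion with $X_1\sim X$. The posterior is stationary for

$$dW=-(W-\Theta+\tau\Sigma(W))\,dT+\sqrt{2s}\,dX_T.$$

Since $\Sigma\succeq0$, variation of constants gives

$$W_T\preceq e^{-T}W_0+(1-e^{-T})\Theta+\sigma\sqrt{1-e^{-2T}}\,X',$$

where $X'$ has the law of $X$. Letting $T\to\infty$ yields $\langle\lambda_k(W)\rangle\le\mathbb E\lambda_k(\Theta+\sigma X)$.

On unit vectors, the increments of $v^\top Xv$ have variance at most those of $2\mathbf g\cdot v/\sqrt N$, with $\mathbf g$ standard Gaussian. Apply the Sudakov–Fernique inequality [18], which allows a common deterministic drift, to the unit vectors orthogonal to $e_1,\dots,e_{k-1}$. For fixed $a>\lim\theta_k$,

$$\mathbb E\lambda_k(\Theta+\sigma X)\le\mathbb E\max_v\Big\{v^\top\Theta v+\frac{2\sigma}{\sqrt N}\mathbf g\cdot v\Big\}\le a+\frac sN\sum_{i\ge k}\frac1{a-\theta_i}\to J(a).$$

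The infimum over $a$ is $J(\max(\theta_k,\sigma))$. Concentration (C1) completes the proof. ∎

### D.3 Proof of Theorem 4

By (A4) and (A5), the pair $(p,q)$ stays in a compact subset of $\mathbb R\times(0,\infty)$. Every limit point solves (3) for the limiting spectrum.

By App. A.1, that solution is unique and analytic in $(\gamma,\eta)$. The convergence and analyticity claims now follow from (5), the formulas for $\mu$ and $F$, and Theorem 1.

For the condensate, (C9) gives

$$G_\infty(\mu+z(\theta))=\frac1{z(\theta)}\int\frac{z(\theta)-z(\theta')}{\theta-\theta'}\,d\nu(\theta'),$$

where $z$ denotes the limiting function. This identity extends analytically to all real $\theta$. As $\theta\to-\infty$, we have $z(\theta)\sim\tau/|\theta|$. The right side therefore tends to $\tau^{-1}\int z\,d\nu=1$.

So $G_\infty(\mu+)=1$, and Theorem 2(c) gives $h^2=0$. ∎

## E Proof of Corollary 5

We have the exact identities

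$$D_{\rm KL}(P^*\|P_W)=D_{\rm KL}(P^*\|P_0)-\tfrac12\operatorname{tr}\Sigma^*W+\ln Z(W),$$

$$D_{\rm KL}(P_W\|P_{W^*})=\tfrac12\operatorname{tr}(W-W^*)\Sigma(W)-\ln Z(W)+\ln Z(W^*).$$

Part (a) follows from Theorem 2(a) and (d), since $\Sigma^*\succeq0$ and $\operatorname{tr}\Sigma^*=N$.

For (b), use Theorem 2(d), and replace $\langle\Sigma\rangle$ by $z(\Theta)/\tau$ in the term containing $W^*$. By Theorem 1, the error per coordinate is at most

$$\frac{\|W^*\|_F}{2N\tau}\sqrt{\frac{4s\mathcal E}N}=O\Big(\sqrt{\frac{\mathcal E}{Nn}}\Big)=o(1).$$

For (c), consider the path $(\Theta_a,n_a)=(\Theta+\frac{as}Nxx^\top,\,n+a)$ for $0\le a\le1$. It satisfies (B) with $L+s$ in place of $L$. The predictive density is the ratio of the evidences at its two endpoints.

Along the path, with all quantities evaluated at $(\Theta_a,n_a)$,

$$\partial_a\ln\mathcal Y=\tfrac12x^\top\langle W\rangle x-\langle\ln Z\rangle,\qquad\partial_a\Phi=\tfrac12x^\top w(\Theta_a)x-\tfrac N2(\mu-1-F).$$

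The second identity is (A7). By Theorem 2(a) and (d), the two derivatives differ by $o(N)$, uniformly in $a$ and $x$. Integrating over $a$ proves (c). ∎
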